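# ON THE ORACLE INEQUALITY FOR ITERATIVELY REGULARIZED GAUSS-NEWTON METHODS UNDER A SCALE OF NONLINEARITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iteratively regularized Gauss-Newton method for a nonlinear ill-posed equation $F(x)=y$, stopped by Jin's a posteriori rule with threshold $c\delta^2$. Jin proved the oracle inequality
$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf\Big\{\|x_k-x^\dagger\|+\frac{\delta}{\sqrt{\alpha_k}}:k=0,1,\dots\Big\}$$
in two local settings: for $c\ge 25/4$ under range invariance, and for $c>4$ under a Lipschitz condition together with a source condition of order $1/2$. We prove it for every $c>1$ under either of two scales of conditions on $F$, indexed by a function $\varphi$, provided that $x_0-x^\dagger$ is small in the norm with spectral weight $\varphi(t)/t$. The two known settings are end points of the first scale. The result also covers Newton steps regularized by iterated Tikhonov regularization, and for suitable parameters it gives optimal rates without saturation. For the classical method, under Jin's original range invariance hypotheses, we obtain the inequality with an explicit constant for all $c\ge1$; in one degenerate case with $c=1$ the rule may never stop, and the bound then holds in the limit. Examples show that the inequality can fail for every $c<1$, and also under the condition of Blaschke, Neubauer and Scherzer.

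## 1. INTRODUCTION

Let $F:D(F)\subset X\to Y$ be a Fréchet differentiable operator between real Hilbert spaces. We want to approximate a solution $x^\dagger$ of the ill-posed equation
$$F(x)=y\tag{1}$$
from data $y^\delta$ satisfying
$$\|y^\delta-y\|\le\delta.\tag{2}$$
Starting from a guess $x_0^\delta=x_0$, the iteratively regularized Gauss-Newton method of Bakushinskii [1] computes
$$x_{k+1}^\delta=x_k^\delta-(\alpha_kI+T_k^*T_k)^{-1}\big(T_k^*(F(x_k^\delta)-y^\delta)+\alpha_k(x_k^\delta-x_0)\big),\tag{3}$$
where $T_k:=F'(x_k^\delta)$, $\alpha_k\to0$ and $1\le\alpha_k/\alpha_{k+1}\le r$. Throughout, $A:=F'(x^\dagger)$, $e_0:=x_0-x^\dagger$, and $B_p\subset D(F)$ is the closed ball of radius $p$ around $x^\dagger$. The iterates for exact data are denoted by $x_k$.

Building on parameter choices for Tikhonov regularization [6, 17], Jin [9] proposed to stop at the first index $k_\delta$ for which
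$$d_k^2:=\alpha_k\big(F(x_k^\delta)-y^\delta,(\alpha_kI+T_kT_k^*)^{-1}(F(x_k^\delta)-y^\delta)\big)\le c\delta^2.\tag{4}$$
He assumed range invariance: for all $x,z\in B_p$ and $w\in X$ there is $h\in X$ with
$$(F'(x)-F'(z))w=F'(z)h,\qquad\|h\|\le K_0\|x-z\|\|w\|.\tag{5}$$
His main result [9, Theorem 2.1] is the following. If $p>3\|e_0\|$, $\|F'(x)\|^2\le\alpha_0/3$ on $B_p$, $12rK_0\|e_0\|\le1$ and $c\ge25/4$, then
$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf\Big\{\|x_k-x^\dagger\|+\frac{\delta}{\sqrt{\alpha_k}}:k=0,1,\dots\Big\}.\tag{6}$$
This oracle inequality yields the optimal rate $O(\delta^{2\nu/(2\nu+1)})$ under the source condition
$$e_0=(A^*A)^\nu\omega\tag{7}$$
with $0<\nu\le1$. In [10] he proved (6) for $c>4$ when $F'$ is only Lipschitz continuous with constant $L$, provided that $e_0=A^*v$ with $L\|v\|$ small.

Related work treats other stopping rules and more general Newton steps [2, 15]. For the discrepancy principle, Jin and Tautenhahn [14] obtained optimal rates for $\nu$ up to the qualification minus $1/2$. They used the Lipschitz condition for $\nu\ge1/2$, and (5) together with a second structural condition for smaller $\nu$. The hypotheses were weakened in [13], and methods with a frozen derivative are studied in [11]. Bauer and Hohage [3] analysed Lepskij's balancing principle, and Bauer, Hohage and Munk [4] proved an oracle inequality for it. That principle compares iterates up to a prescribed maximal index, whereas (4) inspects only the current iterate.

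To our knowledge, [9, 10] are the best published results on (6) for the rule (4). They leave three gaps.

- They say nothing about an operator which violates (5), unless $e_0\in R(A^*)$.
- They need $c>4$ at least, although the computations in [9] use $c=1$. It is remarked in [9] that the bound on $c$ can be dropped for small $e_0$ if the rule is well defined, but no proof is given.
- The resulting rates saturate at $O(\delta^{2/3})$.

We address all three. Theorem 2.1 proves (6) for every $c>1$, for Newton steps of arbitrary qualification, under a scale of conditions on $F$ with a matching smallness condition on $e_0$. Theorem 2.2 keeps the other hypotheses of [9] and lowers $25/4$ to the optimal value $1$.

Several ingredients come from earlier work. The comparison with the linearized problem and with a later index is from [9]. Trading structure of $F$ against smoothness of $e_0$ is an established idea; see [8] and also [4]. Contour integrals are used for filter functions in [2, 12]. The argument for $c=1$ is related to the monotone error rule for linear problems [18].

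Section 2 states the results, and Section 3 gives examples and counterexamples. Section 4 contains estimates for the iterates, and Section 5 completes the proofs.

## 2. THE STOPPING RULE AND MAIN RESULTS

Let $\{\alpha_k\}$ be a nonincreasing sequence of positive numbers tending to $0$, and let $\{m_k\}$ be a nondecreasing sequence of positive integers. Put $\psi_{-1}:=1$ and
$$\psi_k(\lambda):=\Big(1+\frac{\lambda}{m_k\alpha_k}\Big)^{-m_k},\qquad g_k(\lambda):=\frac{1-\psi_k(\lambda)}{\lambda}.\tag{8}$$
Applying $m_k$ steps of iterated Tikhonov regularization to the linearized equation gives
$$x_{k+1}^\delta=x_0+g_k(T_k^*T_k)T_k^*\big(y^\delta-F(x_k^\delta)+T_k(x_k^\delta-x_0)\big).\tag{9}$$
For $m_k\equiv1$ this is (3). We assume that there is $\rho\ge4/3$ such that
$$\alpha_k\le\rho\alpha_{k+1},\qquad\psi_{k-1}(\lambda)\le\rho\psi_k(\lambda)\qquad(k\ge0,\ 0\le\lambda\le\|A\|^2);\tag{10}$$
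compare [14, Assumption 2]. This holds in the following cases.

- In the setting of [9], with $\rho=\max\{r,4/3\}$.
- For $m_k\equiv m$ and $\alpha_k/\alpha_{k+1}\le r$, with $\rho=\max\{4/3,r^m,\exp(\|A\|^2/\alpha_0)\}$.
- For $m_k=k+1$ and $\alpha_k=\alpha_0/(k+1)$, with $\rho=\max\{2,1+\|A\|^2/\alpha_0\}$.

The stopping rule is unchanged.

**Rule 2.1** ([9]). Given $c>0$, let $k_\delta$ be the first index $k$ satisfying (4). Put $k_\delta=\infty$ if there is none.

We write $|A|=(A^*A)^{1/2}$ and $|A^*|=(AA^*)^{1/2}$.

**Assumption 2.1.** There is a continuous nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ such that $\kappa(t):=\varphi(t)/t$ is nonincreasing and at least one of the following conditions holds:
$$\|(F'(x)-A)^*v\|\le\|x-x^\dagger\|\,\|\varphi(|A^*|)v\|\qquad(x\in B_p,\ v\in Y),\tag{R}$$
$$\|(F'(x)-F'(z))w\|\le\|x-z\|\,\|\varphi(|A|)w\|\qquad(x,z\in B_p,\ w\in X).\tag{N}$$

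Let $\kappa(0):=\kappa(0+)\in[0,\infty]$, and let $\{E_\lambda\}$ be the spectral family of $A^*A$. We measure the initial error by
$$\eta:=\|\kappa(|A|)e_0\|=\Big(\int\kappa(\sqrt\lambda)^2\,d\|E_\lambda e_0\|^2\Big)^{1/2}.\tag{11}$$
The error of the $k$th iterate for the linearized problem with exact data is
$$b_k:=\psi_{k-1}(A^*A)e_0,\qquad\beta_k:=\|b_k\|.$$

**Theorem 2.1.** *Let (10) and Assumption 2.1 hold, let $c>1$, and let $p\ge\frac{3\sqrt c}{2(\sqrt c-1)}\|e_0\|$. There are positive constants $\eta_0$ and $C$, depending only on $\rho$ and $c$, with the following property. If $\eta\le\eta_0$, then for all $\delta>0$ and all data satisfying (2), Rule 2.1 stops the iteration (9) at a finite index, the iterates up to this index lie in $B_p$, and*
$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf\Big\{\beta_k+\frac{\delta}{\sqrt{\alpha_k}}:k=0,1,\dots\Big\}.\tag{12}$$
*Moreover, all $x_k$ are well defined and*
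$$\tfrac78\beta_k\le\|x_k-x^\dagger\|\le\tfrac98\beta_k.\tag{13}$$
*In particular, (6) holds with a constant depending only on $\rho$ and $c$.*

The main special cases are these.

(a) Condition (R) with $\varphi(t)=K_0t$ follows from (5) at the single point $z=x^\dagger$. Here $\eta=K_0\|e_0\|$, as in [9].

(b) The Lipschitz condition implies (R) and (N) with $\varphi\equiv L$. If $e_0=A^*v$, then $\eta\le L\|v\|$. Thus the theorem of [10] extends from $c>4$ to $c>1$.

(c) Suppose that $F'(x)=Q(x,z)F'(z)$ with $\|Q(x,z)-I\|\le K\|x-z\|$, a condition of the type used in [7]. Then (N) holds with $\varphi(t)=K(1+Kp)t$. Hence (6) holds for small $\|e_0\|$ without any source condition.

(d) For $\varphi(t)=Kt^\theta$ with $0<\theta<1$, the theorem requires (7) only for $\nu=(1-\theta)/2<1/2$, with $K\|\omega\|$ small.

We have not optimized $\eta_0$, and the value given by our proof tends to $0$ as $c\to1$. Under (5), a different argument gives a smallness condition which is independent of $c$.

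**Theorem 2.2.** *Let $m_k\equiv1$, let (5) and (10) hold, and suppose that $p\ge2\|e_0\|$, $9\rho K_0\|e_0\|\le1$ and $c\ge1$. Let $\delta>0$ and let (2) hold. Then the iteration is well defined until it is stopped, and $k_\delta$ is finite except possibly when $c=1$, $\|y^\delta-y\|=\delta$ and $y^\delta-y\perp R(A)$. If $k_\delta<\infty$, then (6) and (12) hold with*
$$C=112\rho\sqrt c.$$
*If $k_\delta=\infty$, they hold with $\limsup_{k\to\infty}\|x_k^\delta-x^\dagger\|$ on the left.*

Since $9\max\{r,4/3\}\le12r$, the hypotheses of [9, Theorem 2.1] imply those of Theorem 2.2.

**Corollary 2.1.** *Let the hypotheses of Theorem 2.1 hold, including $\eta\le\eta_0$, or those of Theorem 2.2 with $k_\delta<\infty$. If $e_0\in\mathcal N(A)^\perp$, then $x_{k_\delta}^\delta\to x^\dagger$ as $\delta\to0$. If (7) holds with $0<\nu\le m_j$ for some index $j$, then*
$$\|x_{k_\delta}^\delta-x^\dagger\|\le C_\nu\|\omega\|^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}},\tag{14}$$
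*where $C_\nu$ depends only on $\rho$, $c$, $\nu$ and $j$.*

For $m_k\equiv m$ this covers $\nu\le m$, compared with $\nu\le m-1/2$ in [14]. For $m_k=k+1$ and $\alpha_k=\alpha_0/(k+1)$ there is no upper bound on $\nu$, at the price of a slowly decreasing sequence $\{\alpha_k\}$.

## 3. EXAMPLES

The first two examples illustrate the intermediate conditions. The other three show limits to further improvement. We denote the unit vectors of $\ell^2$ by $f_i$.

**Example 3.1.** Consider the autoconvolution $F(x)(t)=\int_0^tx(t-u)x(u)\,du$ from $X=H^s(0,1)$, $0<s<1/2$, to $Y=L^2(0,1)$. Let $x^\dagger\in H^1(0,1)$ and $x^\dagger(0)\ne0$. Let $V^\sigma$ be the space of restrictions to $(0,1)$ of functions in $H^\sigma(\mathbb R)$ supported in $[0,\infty)$. Extension by zero is bounded from $X$ to $H^s(\mathbb R)$, so $X=V^s$.

We have $(Aw)'=2x^\dagger(0)w+2(x^\dagger)'*w$. This Volterra operator has an integrable resolvent kernel and is therefore invertible on $V^s$. Hence $A$ is an isomorphism onto $V^{s+1}=R(|A^*|)$. By interpolation, $V^{2s}$ embeds continuously into $R(|A^*|^\theta)$ for $\theta=2s/(s+1)$.

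The Fourier transform of a function $e$ supported in $[0,1]$ satisfies $(1+|\zeta|)^s|\hat e(\zeta)|\le C\|e\|_{H^s}$. Therefore $\|e*w\|_{V^{2s}}\le C\|e\|_X\|w\|_X$. Since $(F'(x)-A)w=2(x-x^\dagger)*w$, condition (R) holds with $\varphi(t)=Kt^\theta$. Theorem 2.1 thus applies under (7) with small $\omega$ and
$$\nu=\frac{1-s}{2(1+s)}\in\Big(\frac16,\frac12\Big).$$
These exponents are not covered by [10]. Nor does [9] apply. Indeed, take $e=w=\chi(t)\cos Nt$, where $\chi\ge0$ is a smooth bump supported in $(0,1/2)$. Then $\|e*w\|_{V^{s+1}}$ grows like $N^{s+1}$, while $\|e\|_X\|w\|_X$ grows like $N^{2s}$, so (5) fails.

**Example 3.2.** Suppose that $A$ has dense range and that
$$\mathcal K:=\{(F'(x)-A)w/\|x-x^\dagger\|:\ x\in B_p\setminus\{x^\dagger\},\ \|w\|\le1\}$$
is relatively compact, with norms bounded by $L>0$. We argue as in [16]. Choose $s_1>s_2>\dots\to0$ so that the spectral projection of $|A^*|$ for $[0,s_j]$ maps $\mathcal K$ into the ball of radius $4^{-j}L$. The function
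$$\varphi(t):=2L\sum_{j\ge0}2^{-j}\min\{1,t/s_{j+1}\}$$
is concave and continuous, and $\|\varphi(|A^*|)^{-1}v\|^2\le\frac14\sum_{j\ge0}4^{-j}<1$ on $\mathcal K$. So (R) holds with $\varphi(0)=0$. For every such operator, the weight $1/t$ of [10] can therefore be replaced by a weight which is $o(1/t)$ as $t\to0$.

**Example 3.3.** The weight $\kappa$ cannot be weakened in (12). Let $\varphi\not\equiv0$ be as in Assumption 2.1, let $\sigma_i\downarrow0$, and define on $\ell^2$
$$F(x)_i=\sigma_ix_i-\tfrac12\varphi(\sigma_i)x_i^2,\qquad x^\dagger=0.$$
Both (R) and (N) hold for every $p$. The point $x_0=2f_i/\kappa(\sigma_i)$ satisfies $F(x_0)=0$ and $\eta=2$. For $y^\delta=0$ the rule stops at $x_0$ for every $\delta$, while the right side of (12) tends to $0$ with $\delta$. If $\tilde\kappa$ is a weight with $\tilde\kappa(\sigma_i)/\kappa(\sigma_i)\to0$, then $\|\tilde\kappa(|A|)e_0\|$ is arbitrarily small for large $i$. So smallness of this norm does not imply (12).

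**Example 3.4.** No $c\in(0,1)$ is admissible, even for linear problems. Take $F=\operatorname{diag}(\sigma_i)$ with $\sigma_i\downarrow0$, $m_k\equiv1$, $x^\dagger=0$, $x_0=f_1$ and $y^\delta=\delta f_i$ with $i\ge2$. Then $d_k\to0$ and
$$d_k^2\ge\big(\alpha_k/(\alpha_k+\sigma_i^2)\big)^3\delta^2.$$
Hence $k_\delta$ is finite and $\alpha_{k_\delta}\le C_c\sigma_i^2$ with $C_c=c^{1/3}/(1-c^{1/3})$. For large $i$, the $i$th component of $x_{k_\delta}^\delta$ is at least $\delta/((1+\rho C_c)\sigma_i)$. This is unbounded in $i$, whereas the infimum in (6) does not depend on $i$.

**Example 3.5.** Blaschke, Neubauer and Scherzer [5] use the condition
$$F'(x)=R(x,\tilde x)F'(\tilde x)+Q(x,\tilde x),\quad\|I-R(x,\tilde x)\|\le C_R,\quad\|Q(x,\tilde x)\|\le C_Q\|A(x-\tilde x)\|.\tag{15}$$
We show that it does not imply (6), however small $C_R$, $C_Q$ and $\|e_0\|$ are.

Let $m_k\equiv1$ and $\alpha_k=4^{-k}$. Fix $\varepsilon,s_0\in(0,1/2)$ and put $s_{k+1}:=s_0\alpha_k/(1+\alpha_k)$, so that $s_{k+1}\le s_k/2$. Choose indices with $k_{n+1}\ge k_n+2$ such that $\sigma_n:=\varepsilon s_{k_n}$ satisfies $\sigma_{n+1}\le\sigma_n^{16}$. Let $\chi$ be smooth, with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$. On $X=Y=\mathbb R\times\ell^2$ define
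$$F(s,z)=(s,G(s)z),\qquad G(s)=\operatorname{diag}\big(\sigma_n\chi(s/s_{k_n})\big),$$
and take $x^\dagger=0$, $x_0=(s_0,(\sigma_n^{1/4})_n)$.

By dominated convergence, $F$ is Fréchet differentiable, with $F'(s,z)(h,w)=(h,G(s)w+hG'(s)z)$ and $\|G'(s)\|\le\varepsilon\|\chi'\|_\infty$. Condition (15) holds on any fixed ball with $C_R,C_Q=O(\varepsilon)$, since we may take
$$Q(h,w)=\big(0,(G(s)-G(\tilde s))w\big),\qquad R(h,v)=\big(h,v+h(G'(s)z-G'(\tilde s)\tilde z)\big).$$

Let $y^\delta=y=0$. At a point $x$ with first component $s_k$ we have $F(x)=F'(x)x$, and $F'(x)$ is diagonal. Its $n$th entry on $\ell^2$ is $\sigma_n$ if $k>k_n$, and $0$ otherwise. By induction, $x_k$ has first component $s_k$ and
$$x_{k+1}=\alpha_k(\alpha_kI+T_k^*T_k)^{-1}x_0.$$
Since $\alpha_{k_n}$ is comparable with $\sigma_n$, we get for $n\ge2$, with $C'$ independent of $n$,
$$d_{k_n}\le\sqrt{\alpha_{k_n}}\,\alpha_{k_n-1}\sigma_{n-1}^{-2}\|x_0\|\le C'\sigma_n^{11/8}=:\delta_n.$$
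For $\delta=\delta_n$ the rule therefore stops at an index $k_\delta\le k_n$. The $n$th component has not yet moved, so the error is at least $\sigma_n^{1/4}$.

On the other hand, choose $k$ with $\alpha_k$ comparable with $\sigma_n^{17/8}$. Then $\|x_k\|=O(\sigma_n^{3/8})$ and $\delta_n/\sqrt{\alpha_k}=O(\sigma_n^{5/16})$. Thus (6) fails as $n\to\infty$.

## 4. SOME ESTIMATES ASSOCIATED WITH THE ITERATES

In this section (10) and Assumption 2.1 hold, and $\eta<\infty$. We use the abbreviations
$$t_k:=\sqrt{\alpha_k},\quad\gamma_k:=\delta/t_k,\quad\tau:=\sqrt c,\quad\xi:=y^\delta-y,\quad e_k^\delta:=x_k^\delta-x^\dagger,\quad\mathcal C:=A^*A.$$
The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\rho$ and $c$. Likewise, "$\eta$ small" refers to a bound depending only on $\rho$ and $c$.

The filters satisfy
$$\psi_k\le\psi_{k-1},\qquad1-\frac\lambda{\alpha_k}\le\psi_k(\lambda)\le\frac{\alpha_k}{\alpha_k+\lambda},\qquad0\le g_k(\lambda)\le\min\Big\{\frac1{\alpha_k},\frac1\lambda\Big\}\le\frac2{\alpha_k+\lambda}.\tag{16}$$
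Distinguishing $s\le t$ and $s\ge t$, we find for $s\ge0$ and $t>0$ that
$$\varphi(s)\le\kappa(t)\sqrt{t^2+s^2},\qquad\frac{t\,\kappa(t)}{\sqrt{t^2+s^2}}\le\kappa(s).\tag{17}$$
From (10), (16) and (17) it follows that
$$\beta_{k+1}\le\beta_k\le\rho\beta_{k+1},\qquad\kappa(t_k)\beta_{k+1}\le\eta,\qquad\kappa(t_k)\beta_k\le\rho\eta.\tag{18}$$

For $x\in B_p$, $T=F'(x)$ and $t>0$, define a norm on $Y$ by $[v]_{x,t}:=\|(t^2I+TT^*)^{-1/2}v\|$. Then
$$t^2[v]_{x,t}^2=\min_{w\in X}\big\{t^2\|w\|^2+\|v-Tw\|^2\big\},\tag{19}$$
and the minimizer is $(t^2I+T^*T)^{-1}T^*v$. In particular $[v]_{x,t}\le\|v\|/t$, $[Tw]_{x,t}\le\|w\|$, and $t[v]_{x,t}$ is nondecreasing in $t$. Note that $d_k=t_k[F(x_k^\delta)-y^\delta]_{x_k^\delta,t_k}$.

Fix one of the conditions (R), (N) which is satisfied, and define a norm on $X$ by
$$N_t(w):=\|w\|\ \text{ in case (R)},\qquad N_t(w):=\big(\|w\|^2+\|Aw\|^2/t^2\big)^{1/2}\ \text{ in case (N)}.$$
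Since $\varphi$ is nondecreasing and $t_k\le\sqrt\rho\,t_{k+1}$, we have
$$\kappa(t_{k+1})N_{t_{k+1}}(w)\le\rho\,\kappa(t_k)N_{t_k}(w).\tag{20}$$
In case (N), (17) and the mean value inequality give
$$\|F(x+w)-F(x)-F'(x)w\|\le t\kappa(t)\|w\|N_t(w)\qquad(x,x+w\in B_p,\ t>0).\tag{21}$$

In the next three lemmas, $x\in B_p$, $e:=x-x^\dagger$, $T:=F'(x)$, $\mathcal T:=T^*T$, $D:=T-A$ and $u:=F(x)-y-Te$.

**Lemma 4.1.** *Let $\kappa(t)\|e\|\le1/2$. In case (R),*
$$\tfrac12[v]_{x^\dagger,t}\le[v]_{x,t}\le2[v]_{x^\dagger,t}.\tag{22}$$
*In case (N),*
$$tN_t(w)\le2\|(t^2I+\mathcal T)^{1/2}w\|,\qquad\|(t^2I+\mathcal T)^{-1/2}w\|\le2\|(t^2I+\mathcal C)^{-1/2}w\|.\tag{23}$$
*In both cases, for all $z\in B_p$ and $w\in X$,*
$$[(F'(z)-A)w]_{x,t}\le2\kappa(t)\|z-x^\dagger\|N_t(w),\qquad[u]_{x,t}\le4\kappa(t)\|e\|N_t(e).\tag{24}$$

*Proof.* In case (R), (17) gives
$$\|(F'(z)-A)^*v\|\le\kappa(t)\|z-x^\dagger\|\,\|(t^2I+AA^*)^{1/2}v\|.$$
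Take $z=x$. The norm of $(tv,T^*v)$ in $Y\times X$ then lies between $1/2$ and $3/2$ times the norm of $(tv,A^*v)$. Passing to the dual norms gives (22). By duality, the displayed inequality also gives $[(F'(z)-A)w]_{x^\dagger,t}\le\kappa(t)\|z-x^\dagger\|\|w\|$. With (22), this is the first part of (24).

In case (N), (17) gives $\|(F'(z)-A)w\|\le t\kappa(t)\|z-x^\dagger\|N_t(w)$, which implies the first part of (24). For $z=x$ it shows that the norm of $(tw,Tw)$ is at least half the norm of $(tw,Aw)$. This is the first part of (23), and the second part is its dual.

Finally, apply the mean value inequality to $s\mapsto F(x^\dagger+se)-sTe$ on $[0,1]$. The derivative is $(F'(x^\dagger+se)-A)e-De$, so the bound for $u$ follows from the first part of (24). □

The next lemma is where the weight in (11) enters.

**Lemma 4.2.** *If $\kappa(t_k)\|e\|\le1/2$, then $\|(\psi_k(\mathcal T)-\psi_k(\mathcal C))e_0\|\le200\,\eta\|e\|$.*

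*Proof.* Let $t\ge t_k$, so that Lemma 4.1 applies. Let $w\in X$ with $W:=\|\kappa(|A|)w\|<\infty$, and put $b:=t^2(t^2I+\mathcal C)^{-1}w$. We first show that
$$\|(t^2I+\mathcal T)^{-1}(\mathcal T-\mathcal C)b\|\le4\|e\|W.\tag{25}$$
By (17),
$$\kappa(t)N_t(b)\le t\kappa(t)\|(t^2I+\mathcal C)^{-1/2}w\|\le W.$$
Write $\mathcal T-\mathcal C=T^*D+D^*A$. For the first term, (24) gives
$$\|(t^2I+\mathcal T)^{-1}T^*Db\|\le[Db]_{x,t}\le2\|e\|W.$$
In case (R) the second term satisfies
$$\|(t^2I+\mathcal T)^{-1}D^*Ab\|\le t^{-2}\|e\|\,\big\||A|\varphi(|A|)b\big\|\le\|e\|W,$$
because $\varphi(|A^*|)A=A\varphi(|A|)$ and $s\varphi(s)/(t^2+s^2)\le\kappa(s)$. In case (N), (17) and (23) give $\|D(t^2I+\mathcal T)^{-1}\|\le2\kappa(t)\|e\|/t$. Since $\|Ab\|\le tN_t(b)$, the second term is then at most $2\|e\|W$. This proves (25), which remains valid in the complexified spaces.

Let $\Gamma$ be the positively oriented boundary of $\{|z|\le\alpha_k/2\}\cup\{|\arg z|\le\pi/4\}$. The function $\psi_k$ is holomorphic near this set. On the disc, $|\psi_k|\le(1-\frac1{2m_k})^{-m_k}\le2$. On the sector, $|\psi_k(z)|\le(1+\operatorname{Re}z/\alpha_k)^{-1}\le\sqrt2\,\alpha_k/|z|$. Hence
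$$\int_\Gamma|\psi_k(z)|\frac{|dz|}{|z|}\le3\pi+4\sqrt2<16,$$
and Cauchy's formula gives
$$\psi_k(\mathcal T)-\psi_k(\mathcal C)=\frac1{2\pi i}\int_\Gamma\psi_k(z)(zI-\mathcal T)^{-1}(\mathcal T-\mathcal C)(zI-\mathcal C)^{-1}dz.$$

For $z\in\Gamma$ put $t^2:=2|z|\ge\alpha_k$. Since $|z-\lambda|\ge\sin(\pi/8)(|z|+\lambda)$ for $\lambda\ge0$, the operators $(t^2I+\mathcal T)(zI-\mathcal T)^{-1}$ and $V:=(t^2I+\mathcal C)(zI-\mathcal C)^{-1}$ have norm at most $6$. As $V$ commutes with $\kappa(|A|)$, we can apply (25) to $w=Ve_0$ with $W\le6\eta$. This yields
$$\|(zI-\mathcal T)^{-1}(\mathcal T-\mathcal C)(zI-\mathcal C)^{-1}e_0\|\le72\,\eta\|e\|/|z|.$$
Integrating over $\Gamma$ proves the lemma. □

Let $x^+$ be the result of step $k$ of (9) started at $x$, and let $e^+:=x^+-x^\dagger$. Then
$$e^+=\psi_k(\mathcal T)e_0-g_k(\mathcal T)T^*u+n,\qquad n:=g_k(\mathcal T)T^*\xi.\tag{26}$$

**Lemma 4.3.** *Let $t=t_k$ and $\varepsilon:=\kappa(t)N_t(e)\le1/2$. Then $e^+=b_{k+1}+q+n$, where*
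$$\|q\|\le(200\eta+8\varepsilon)\|e\|,\qquad\|n\|\le\gamma_k,\qquad N_t(n)\le4\gamma_k.\tag{27}$$
*Moreover,*
$$\kappa(t)N_t(e^+)\le101\eta+8\varepsilon^2+4\kappa(t)\gamma_k.\tag{28}$$

*Proof.* By (16), and by (23) in case (N), every $v\in Y$ satisfies
$$\|g_k(\mathcal T)T^*v\|\le\min\{2[v]_{x,t},\|v\|/t\},\qquad N_t(g_k(\mathcal T)T^*v)\le4\|v\|/t.\tag{29}$$
Together with (24), (26) and Lemma 4.2, this gives (27).

In case (R), (28) follows from (18) and (27). In case (N), (23), (16) and (17) give
$$\kappa(t)N_t(\psi_k(\mathcal T)e_0)\le2t\kappa(t)\|(t^2I+\mathcal T)^{-1/2}e_0\|\le4t\kappa(t)\|(t^2I+\mathcal C)^{-1/2}e_0\|\le4\eta.$$
By (21) we have $\|u\|\le t\varepsilon\|e\|$, so $\kappa(t)N_t(g_k(\mathcal T)T^*u)\le4\varepsilon^2$. Now (28) follows from (26). □

For $c>1$ put $M:=3/(2(\tau-1))$. Let $\tilde k$ be the first index with $\gamma_k>M\beta_k$. It is finite if $\delta>0$. We also allow $\delta=0$, in which case $\tilde k=\infty$. The condition on $p$ in Theorem 2.1 reads $p\ge(\frac32+M)\|e_0\|$.

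**Lemma 4.4.** *Let $c>1$ and $p\ge(\frac32+M)\|e_0\|$, and let $\eta$ be small. Then for all integers $0\le k\le\tilde k$ we have $x_k^\delta\in B_p$ and $e_k^\delta=b_k+q_k+n_k$, where $n_0=0$, $n_k=g_{k-1}(T_{k-1}^*T_{k-1})T_{k-1}^*\xi$ for $k\ge1$, and*
$$\|q_k\|\le\tfrac18\beta_k,\qquad\|n_k\|\le\min\{\gamma_k,M\rho\beta_k\},\qquad\varepsilon_k:=\kappa(t_k)N_{t_k}(e_k^\delta)\le C_1\eta\le\tfrac12\tag{30}$$
*with $C_1:=\rho(102+4M\rho)$. In particular, $\|e_k^\delta\|\lesssim\beta_k$.*

*Proof.* We assume $8C_1^2\eta\le1$ and use induction. By (10) and (16), $(\alpha_0+\lambda)/\alpha_0\le\rho$ for $\lambda\le\|A\|^2$. Hence $N_{t_0}(e_0)\le\rho t_0\|(t_0^2I+\mathcal C)^{-1/2}e_0\|$, and (17) gives $\varepsilon_0\le\rho\eta$. Since $q_0=n_0=0$, the assertion holds for $k=0$.

Suppose that it holds for some $k<\tilde k$. Then $\gamma_k\le M\beta_k$, and so $\kappa(t_k)\gamma_k\le M\rho\eta$ by (18). Lemma 4.3 gives $\|n_{k+1}\|\le\gamma_k\le\min\{\gamma_{k+1},M\rho\beta_{k+1}\}$ and
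$$\|q_{k+1}\|\le(200+8C_1)\,\eta\,\big(\tfrac98+M\rho\big)\rho\beta_{k+1}\le\tfrac18\beta_{k+1}$$
for small $\eta$. Therefore $\|e_{k+1}^\delta\|\le(\frac98+M)\beta_k\le p$. Finally, (20) and (28) give
$$\varepsilon_{k+1}\le\rho\,(101\eta+8C_1^2\eta^2+4M\rho\eta)\le C_1\eta.\qquad□$$

## 5. PROOFS OF MAIN RESULTS

We first show that the rule does not stop too late. The data error and its propagated part are estimated together, which is what permits every $c>1$.

**Lemma 5.1.** *Under the conditions of Lemma 4.4, if $\delta>0$ and $\eta$ is small, then $k_\delta\le\tilde k$.*

*Proof.* Let $k=\tilde k$, $u_k:=F(x_k^\delta)-y-T_ke_k^\delta$ and $[\cdot]:=[\cdot]_{x_k^\delta,t_k}$. If $k\ge1$, then
$$F(x_k^\delta)-y^\delta=u_k+T_k(b_k+q_k)+(T_k-T_{k-1})n_k-\psi_{k-1}(T_{k-1}T_{k-1}^*)\xi.$$
By (24) and (30), $[u_k]\lesssim\eta\beta_k$ and $[T_k(b_k+q_k)]\le\frac98\beta_k$. The last term is at most $\gamma_k$ in the norm $[\cdot]$. By (20) and (27),
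$$\kappa(t_k)N_{t_k}(n_k)\le4\rho\,\kappa(t_{k-1})\gamma_{k-1}\lesssim\eta.$$
Hence (24) gives $[(T_k-T_{k-1})n_k]\lesssim\eta(\|e_k^\delta\|+\|e_{k-1}^\delta\|)\lesssim\eta\beta_k$. For small $\eta$ we conclude that
$$d_k/t_k\le\tfrac32\beta_k+\gamma_k.$$
If $k=0$, the same bound follows from $F(x_0)-y^\delta=u_0+T_0e_0-\xi$. Since $\beta_k<\gamma_k/M$, we obtain $d_k\le(\frac3{2M}+1)\delta=\tau\delta$. □

Next we show that the rule does not stop too early. The nonlinear terms cannot be controlled at every later index. It suffices, however, to consider the first one at which $\beta_k$ has dropped by a fixed factor.

**Lemma 5.2.** *Under the conditions of Lemma 5.1, if $\eta$ is small, then $\beta_{k_\delta}\lesssim\inf_j(\beta_j+\gamma_j)$.*

*Proof.* Let $l=k_\delta$. We may assume that $\beta_l>0$ and that there is a first index $k$ with $\beta_k\le\beta_l/4$; otherwise the claim is clear. Then $k>l$. Put $t:=t_{k-1}\le t_l$ and $\gamma:=\delta/t$. We have $\beta_j>\beta_l/4$ for $j<k$, and $\gamma_j\ge\gamma$ for $j\ge k$. So it is enough to prove $\beta_l\lesssim\gamma$, and we may assume that
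$$\tau\gamma\le\beta_l/8.\tag{31}$$
From $\beta_l<4\beta_{k-1}$, (18), (30) and (31) we obtain
$$\kappa(t)\beta_l\le4\rho\eta,\qquad\|e_l^\delta-b_l\|\le\beta_l/4.\tag{32}$$

We claim that there is $\tilde x\in B_p$ with
$$\|\tilde x-x_l^\delta\|\le\beta_l/8,\qquad\begin{cases}[F(\tilde x)-y]_{x^\dagger,t}\lesssim\gamma&\text{in case (R)},\\ \|F(\tilde x)-y\|\lesssim\delta&\text{in case (N)}.\end{cases}\tag{33}$$

(i) In case (R) take $\tilde x=x_l^\delta$. By (32), Lemma 4.1 applies at the scale $t$ when $\eta$ is small. Since $t\le t_l$, (22) and (19) give
$$[F(\tilde x)-y]_{x^\dagger,t}\le2[F(\tilde x)-y]_{\tilde x,t}\le2(d_l+\delta)/t\le2(\tau+1)\gamma.$$

(ii) In case (N) let $v:=F(x_l^\delta)-y^\delta$, and let $w$ be the minimizer in (19) for the point $x_l^\delta$ and the scale $t_l$. Then
$$\|w\|\le\tau\gamma_l\le\beta_l/8,\qquad\|v-T_lw\|\le\tau\delta.$$
Put $\tilde x:=x_l^\delta-w$. This point lies in $B_p$, because $\|\tilde x-x^\dagger\|\le\frac{11}8\beta_l\le p$. By (21) at $x^\dagger$ and (30), $\|v\|\le\delta+2t_lN_{t_l}(e_l^\delta)$. By (23) and the formula for $w$, $t_lN_{t_l}(w)\le2\|v\|$. Consequently
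$$\kappa(t_l)N_{t_l}(w)\le2\kappa(t_l)\gamma_l+4\varepsilon_l\lesssim\eta.$$
Now (21) gives $\|F(\tilde x)-F(x_l^\delta)+T_lw\|\lesssim\eta t_l\|w\|\lesssim\delta$, and (33) follows.

Let $\tilde e:=\tilde x-x^\dagger$. By (32) and (33), $\|\tilde e-b_l\|\le\frac38\beta_l$ and $\kappa(t)\|\tilde e\|\lesssim\eta$. We next show that
$$[A\tilde e]_{x^\dagger,t}\lesssim\gamma+\eta\beta_l.\tag{34}$$
In case (R), the first part of (24) with $x=x^\dagger$ and the mean value inequality give $[F(\tilde x)-y-A\tilde e]_{x^\dagger,t}\le2\kappa(t)\|\tilde e\|^2$. This implies (34). In case (N), (21) gives
$$\|A\tilde e\|/t\le\|F(\tilde x)-y\|/t+\kappa(t)\|\tilde e\|\big(\|\tilde e\|+\|A\tilde e\|/t\big).$$
For small $\eta$ the last term can be absorbed on the left, and (34) follows again.

Finally let $\Pi:=I-\psi_{k-1}(\mathcal C)=g_{k-1}(\mathcal C)A^*A$. Then $\|\Pi\|\le1$ and $\|\Pi b_l\|\ge\beta_l-\beta_k\ge\frac34\beta_l$. Using (29) at $x=x^\dagger$, we get
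$$\tfrac38\beta_l\le\|\Pi\tilde e\|\le2[A\tilde e]_{x^\dagger,t}\lesssim\gamma+\eta\beta_l.$$
For small $\eta$ this gives $\beta_l\lesssim\gamma$. □

*Proof of Theorem 2.1.* By Lemmas 4.4 and 5.1, $k_\delta$ is finite, the iterates up to $k_\delta$ lie in $B_p$, and $\|e_{k_\delta}^\delta\|\lesssim\beta_{k_\delta}$. Lemma 5.2 then gives (12). Lemma 4.4 with $\delta=0$ gives (13). □

We turn to Theorem 2.2. Put $E:=\|e_0\|$, so that $K_0E\le1/12$ and $\rho K_0E\le1/9$. We use two standard consequences of (5); compare [9, (15)]. For $x,z\in B_p$ and $w\in X$ there are $w',h\in X$ with
$$F'(x)w=F'(z)w',\qquad\|w'\|\le(1+K_0\|x-z\|)\|w\|,\tag{35}$$
$$F(x)-F(z)=F'(z)(x-z+h),\qquad\|h\|\le\tfrac12K_0\|x-z\|^2.\tag{36}$$
For $c=1$, the quantity $\gamma_k$ need not be bounded by a multiple of $\beta_k$ before the rule stops. We therefore bound the propagated noise itself, using only the inequality $d_k\ge\delta$.

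**Lemma 5.3.** *Let the hypotheses of Theorem 2.2 hold, with $\delta=0$ allowed. Suppose that for some $k$*
$$\|e_k^\delta-\tfrac12e_0\|\le0.7E,\qquad\|e_k^\delta\|\le5\beta_k,\tag{37}$$
$$\|e_k^\delta-b_k\|\le0.3\beta_k+\gamma_k.\tag{38}$$
*If $d_k\ge\delta$, then (38) holds for $k+1$, and $\|e_{k+1}^\delta\|\le\min\{1.85E,\,13\rho\beta_{k+1}\}$. If in addition $d_{k+1}\ge\delta$, then (37) holds for $k+1$ as well.*

*Proof.* Write $e=e_k^\delta$, $e^+=e_{k+1}^\delta$, $a=\|e\|$, $a^+=\|e^+\|$, $T=T_k$, $D=T-A$, $\alpha=\alpha_k$, $b=b_{k+1}$ and $S=\alpha(\alpha I+T^*T)^{-1}$. By (37), $a\le1.2E$. By (36), $F(x_k^\delta)-y=T(e+h)$ with
$$\|h\|\le\tfrac12K_0a^2\le0.6K_0Ea\le0.05a\le0.06E.$$
The identity (26) becomes
$$e^+=Se_0+n-(I-S)h,\qquad n=(\alpha I+T^*T)^{-1}T^*\xi.\tag{39}$$
We have $b-Se_0=(\alpha I+T^*T)^{-1}(T^*D+D^*A)b$ and $A^*Ab=\alpha(e_0-b)$. By (5), $Db$ is the image under $T$ of an element of norm at most $K_0a\|b\|$, and $\|D^*v\|\le K_0a\|A^*v\|$ for all $v$. Since $(b,e_0-b)\ge0$, it follows that
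$$\|Se_0-b\|\le K_0a(\|b\|+\|e_0-b\|)\le\sqrt2K_0Ea,\qquad\|e^+-b-n\|\le2.02K_0Ea.\tag{40}$$
As $\|n\|\le\gamma_k/2$, (38) gives
$$\|e^+-b\|\le2.02K_0E(1.3\beta_k+\gamma_k)+\tfrac12\gamma_k\le0.3\beta_{k+1}+\gamma_{k+1}.$$

(i) Suppose that $d_k\ge\delta$. The functional $J(w)=\alpha\|w\|^2+\|T(e+h)-\xi-Tw\|^2$ attains its minimum $d_k^2$ at $w_*=(I-S)(e+h)-n$, and $J(w)\ge d_k^2+\alpha\|w-w_*\|^2$. Taking $w=e+h$ and using $\|\xi\|\le d_k$, we obtain
$$\|S(e+h)+n\|\le\|e+h\|.$$
In particular $\|n\|\le2.1a$. By (40) and (37),
$$a^+\le\beta_{k+1}+2.27a\le13\rho\beta_{k+1}.$$
Moreover, (39) can be written as $e^+=S(e_0-e)+\big(S(e+h)+n\big)-h$. The parallelogram law gives $(\|e_0-e\|+a)^2\le4\|e-\frac12e_0\|^2+E^2\le2.96E^2$. Hence
$$a^+\le\|e_0-e\|+a+2\|h\|\le1.85E,$$
and $x_{k+1}^\delta\in B_p$.

(ii) Suppose also that $d_{k+1}\ge\delta$. Put $\Delta:=\|e^+-e\|\le3.05E$, $\mu:=1+K_0\Delta$ and $\hat e:=Se_0+n$. By (36) and (39),
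$$F(x_{k+1}^\delta)-y^\delta=T(\hat e+\hat h)-\xi,\qquad\|\hat h\|\le\tfrac12K_0(a^2+\Delta^2),$$
where $\hat h$ is the sum of $Sh$ and the remainder in (36) for $x=x_{k+1}^\delta$, $z=x_k^\delta$. The bounds on $a$ and $\Delta$ give $\mu\|\hat h\|\le0.562E$. By (19) and (35), every decomposition $F(x_{k+1}^\delta)-y^\delta=Tw+z$ satisfies
$$\delta^2\le d_{k+1}^2\le\alpha\mu^2\|w\|^2+\|z\|^2.\tag{41}$$
We use this twice.

First, $\hat e$ minimizes $\|Tv-\xi\|^2+\alpha\|v-e_0\|^2$. Comparison with $v=0$ gives
$$\|T\hat e-\xi\|^2+\alpha\|\hat e-e_0\|^2+\alpha\|\hat e\|^2\le\delta^2+\alpha E^2.$$
Combine this with (41) for $w=\hat h$ and $z=T\hat e-\xi$. The parallelogram law then yields
$$\|\hat e-\tfrac12e_0\|^2\le\tfrac14E^2+\tfrac12\mu^2\|\hat h\|^2\le(0.64E)^2.$$
Since $\|e^+-\hat e\|\le0.06E$, the first part of (37) holds for $k+1$. This improves the previous bounds to
$$a^+\le1.2E,\qquad\mu\le1.2,\qquad\|\hat h\|\le K_0E(1.8a+1.2a^+).$$

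Second, $n$ minimizes $\|Tv-\xi\|^2+\alpha\|v\|^2$, so $\|Tn-\xi\|^2+2\alpha\|n\|^2\le\delta^2$. Now (41) with $w=Se_0+\hat h$ and $z=Tn-\xi$ gives
$$\|n\|\le\frac{\mu}{\sqrt2}\|Se_0+\hat h\|\le0.85\|Se_0+\hat h\|.$$
By (39) and (40),
$$a^+\le1.85\|Se_0\|+0.85\|\hat h\|+\|h\|\le1.85\beta_{k+1}+4.75K_0Ea+0.085a^+.$$
Since $K_0Ea\le5\rho K_0E\beta_{k+1}\le\frac59\beta_{k+1}$, we conclude that $a^+\le5\beta_{k+1}$. □

*Proof of Theorem 2.2.* The inequalities (37) and (38) hold for $k=0$. For $\delta=0$, Lemma 5.3 applies at every step. Thus all $x_k$ are well defined and
$$\|x_k-x^\dagger\|\ge0.7\beta_k.\tag{42}$$
For $\delta>0$ we have $d_k>\delta$ as long as the rule has not stopped. So Lemma 5.3 shows by induction that the iteration is well defined until it stops.

(i) Let $l:=k_\delta<\infty$. Then (38) holds for $l$, and $\|e_l^\delta\|\le\min\{2E,13\rho\beta_l\}$. By (36), $F(x_l^\delta)-y=A\bar e$ with $\|\bar e-e_l^\delta\|\le\|e_l^\delta\|/12$. Hence
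$$\|\bar e-b_l\|\le0.41\beta_l+\tfrac{13}{12}\gamma_l.$$
By (4), (19) and (35), we can write $F(x_l^\delta)-y^\delta=Aw+z$ with $\|w\|\le\frac76\tau\gamma_l$ and $\|z\|\le\tau\delta$. Thus $A(\bar e-w)=z+\xi$.

For $j>l$ put $\Pi:=(\alpha_{j-1}I+\mathcal C)^{-1}\mathcal C$. Then
$$\|\Pi\bar e\|\le\|w\|+\frac{(\tau+1)\delta}{2t_{j-1}}\le\tfrac{13}6\tau\gamma_j,\qquad\|\Pi b_l\|\ge\beta_l-\beta_j.$$
It follows that $0.59\beta_l\le\beta_j+3.25\tau\gamma_j$, and so $\beta_l\le6\tau(\beta_j+\gamma_j)$. For $j\le l$ the last inequality is trivial. Therefore
$$\|e_l^\delta\|\le78\rho\tau\inf_j(\beta_j+\gamma_j).$$
With (42), this proves (6) and (12) for $C=112\rho\tau$.

(ii) Let $k_\delta=\infty$. Then (37) holds for all $k$. Hence $\limsup_k\|e_k^\delta\|\le5\inf_k\beta_k$, and the asserted bounds follow from (42). For any $w\in X$, (19), (35) and (36) give
$$\tau^2\delta^2<d_k^2\le\alpha_k(2E+2\|w\|)^2+\|\xi-Aw\|^2.$$
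Letting $k\to\infty$, we find $\tau\delta\le\operatorname{dist}(\xi,R(A))\le\|\xi\|\le\delta$. This forces $c=1$, $\|\xi\|=\delta$ and $\xi\perp R(A)$. □

*Proof of Corollary 2.1.* If $e_0\in\mathcal N(A)^\perp$, then $\beta_k\to0$ by (16) and dominated convergence. So the right side of (12) tends to $0$ with $\delta$.

Let (7) hold with $\nu\le m_j$. For $k\ge j$ we have $\psi_k(\lambda)\le(1+\lambda/(\nu\alpha_k))^{-\nu}$, and hence $\beta_{k+1}\le(\nu\rho\alpha_{k+1})^\nu\|\omega\|$. For $k\le j$ we have $\beta_k\le\|A\|^{2\nu}\|\omega\|\le(\rho^{j+1}\alpha_k)^\nu\|\omega\|$. Thus $\beta_k\le C'\alpha_k^\nu\|\omega\|$ for all $k$, with $C'$ depending only on $\rho$, $\nu$ and $j$.

Let $k$ be the first index with $\alpha_k^{\nu+1/2}\|\omega\|\le\delta$. If $k\ge1$, then $(\rho\alpha_k)^{\nu+1/2}\|\omega\|>\delta$, and inserting $k$ into (12) gives (14). If $k=0$, then (14) follows from $\|e_{k_\delta}^\delta\|\lesssim\beta_{k_\delta}\le\beta_0\le C'\alpha_0^\nu\|\omega\|$, where the first inequality was obtained in the proofs of both theorems. □

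## REFERENCES

[1] A. B. Bakushinskii, *The problem of the convergence of the iteratively regularized Gauss-Newton method*, Comput. Math. Math. Phys., 32 (1992), 1353–1359.

[2] A. B. Bakushinsky and M. Yu. Kokurin, *Iterative Methods for Approximate Solution of Inverse Problems*, Springer, Dordrecht, 2004.

[3] F. Bauer and T. Hohage, *A Lepskij-type stopping rule for regularized Newton methods*, Inverse Problems, 21 (2005), 1975–1991.

[4] F. Bauer, T. Hohage and A. Munk, *Iteratively regularized Gauss-Newton method for nonlinear inverse problems with random noise*, SIAM J. Numer. Anal., 47 (2009), 1827–1846.

[5] B. Blaschke, A. Neubauer and O. Scherzer, *On convergence rates for the iteratively regularized Gauss-Newton method*, IMA J. Numer. Anal., 17 (1997), 421–436.

[6] H. Gfrerer, *An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates*, Math. Comp., 49 (1987), 507–522.

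[7] M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), 21–37.

[8] B. Hofmann and O. Scherzer, *Factors influencing the ill-posedness of nonlinear problems*, Inverse Problems, 10 (1994), 1277–1297.

[9] Q. Jin, *On the iteratively regularized Gauss-Newton method for solving nonlinear ill-posed problems*, Math. Comp., 69 (2000), 1603–1623.

[10] Q. Jin, *A convergence analysis of the iteratively regularized Gauss-Newton method under the Lipschitz condition*, Inverse Problems, 24 (2008), 045002; arXiv:0803.2373.

[11] Q. Jin, *On a class of frozen regularized Gauss-Newton methods for nonlinear inverse problems*, Math. Comp., 79 (2010), 2191–2211.

[12] Q. Jin, *A general convergence analysis on inexact Newton method for nonlinear inverse problems*, arXiv:1010.3435 (2010).

[13] Q. Jin, *Further convergence results on the general iteratively regularized Gauss-Newton methods under the discrepancy principle*, Math. Comp., 82 (2013), 1647–1665.

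[14] Q. Jin and U. Tautenhahn, *On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems*, Numer. Math., 111 (2009), 509–558; arXiv:0810.4185.

[15] B. Kaltenbacher, *Some Newton-type methods for the regularization of nonlinear ill-posed problems*, Inverse Problems, 13 (1997), 729–753.

[16] P. Mathé and B. Hofmann, *How general are general source conditions?*, Inverse Problems, 24 (2008), 015009.

[17] O. Scherzer, H. W. Engl and K. Kunisch, *Optimal a posteriori parameter choice for Tikhonov regularization for solving nonlinear ill-posed problems*, SIAM J. Numer. Anal., 30 (1993), 1796–1838.

[18] U. Tautenhahn and U. Hämarik, *The use of monotonicity for choosing the regularization parameter in ill-posed problems*, Inverse Problems, 15 (1999), 1487–1505.
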